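# Lower complexity bounds for sign-constrained memory gradient methods with line search or trust region

Claude

*Autonomous unpublished manuscript*

An m-step memory gradient method moves along a linear combination of its last $m$ negative gradients. We study how fast it can be when the coefficients are chosen by an arbitrary rule, even one that knows the whole objective. For all $m\le N$ we construct one smooth convex function, in a dimension growing with $N$, on which every such method with nonnegative coefficients and an exact, Armijo, Goldstein or Wolfe line search has error at least $cLR^2N^{-4/3}m^{-2/3}$ after $N$ iterations. Here $L$ is the smoothness constant, $R$ is the initial distance to a minimizer, and $c$ depends only on the line search parameter. If only the sum of the coefficients must be nonnegative, the bound is $cLR^2N^{-12/7}m^{-2/7}$. In both classes the optimal order $N^{-2}$ is attainable if and only if $m$ is of order $N$. Under the same sign conditions, weaker bounds hold for all methods that stay in the initial level set.

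**Keywords:** unconstrained optimization, memory gradient method, line search, lower complexity bound

**AMS subject classification:** 90C25, 90C60, 65K05

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is convex, has an $L$-Lipschitz gradient and attains its minimum $f^*$. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and we let $R$ be the distance from $x_0$ to the set of minimizers.

Memory gradient methods go back to Miele and Cantrell [11] and Cragg and Levy [2]. They try to improve on steepest descent by reusing earlier iterations without storing a matrix. Shi and Shen [16] studied the form

$$x_{k+1}=x_k-\sum_{i\in I_k}\beta_{k,i}\,g_i,\qquad I_k=\{\max(0,k-m+1),\dots,k\}, \tag{2}$$

in which the memory is a window of $m$ gradients. Their implementable algorithm obtains nonnegative coefficients from a small quadratic program and scales them by one of five standard line searches. They also proposed a trust region model over the same window. Their aim was to obtain fast methods from this extra information. The basic question is therefore whether any rule for the coefficients, with a window of moderate length, can reach the optimal error $O(LR^2/N^2)$ of first-order methods [12, 13].

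Known lower bounds concern particular kinds of rules. For $m=1$ and step sizes fixed in advance, long steps improve the classical order $N^{-1}$ [1, 4], and the silver schedule [1] attains $N^{-\log_2(1+\sqrt2)}$. The lower bounds of Ma and Chen [10], Jung, Cho and Yun [8], Ye and Liu [18] and finally Jeong and Hong [7] show that this is best possible. These proofs select the function after the schedule, so they do not apply to a line search. Indeed, rules that use function values can beat the silver exponent; see the result of Divilkovskiy reported in [20].

For longer windows, Kuruzov, Dorofeev and Gasnikov [9] proved that exact minimization over the last $m$ gradients and steps is accelerated on problems with condition number $\kappa$ only if $m$ is at least of order $\sqrt\kappa$. Their proof follows the single trajectory of exact minimization and leaves less greedy rules open. Quadratics alone cannot decide the question, since Chebyshev step sizes accelerate on them with $m=1$ [19].

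In this paper the function is fixed first, and the bound holds for all admissible sequences (2) on it. The coefficients may be adaptive or random, or may be computed with full knowledge of $f$. We prove $f_N-f^*\ge cLR^2/\Phi$ with the following values of $\Phi$.

| Acceptance of steps | All $\beta_{k,i}\ge0$ | Only $\sum_i\beta_{k,i}\ge0$ |
|---|---|---|
| Line search condition (A1) below, $m\le N$ | $N^{4/3}m^{2/3}$ | $N^{12/7}m^{2/7}$ |
| Only $f_k\le f_0$, $m\le N^{2/3}$ | $N^{3/2}m^{3/4}$ | $N^{9/5}m^{3/10}$ |

The first row covers the five line searches of [16], and exact trust region steps with a positive acceptance threshold, whenever the sign condition holds. It determines the order of the window needed for optimal complexity. For nonnegative coefficients in that row, we also show that $c\kappa^{3/4}m^{-1/2}$ iterations are needed on strongly convex functions when $m\le c\sqrt\kappa$.

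Each hard function has two mechanisms. Many weak hinge terms make the acceptance rule reject most long steps. A second part becomes large if steps of intermediate length follow each other too quickly.

The closest precedent is the work of Tsai, Fatkhullin, Zhang and He [17] on predetermined anytime schedules with $m=1$. They limit large steps by asymmetric Huber functions and bound the sum of the steps through the largest one. We also use Nesterov's tridiagonal quadratic [13] and a smoothed maximum of shifted coordinates, as in [3, 6].

Section 2 defines the class of methods and bounds the long steps. Section 3 shows what a long window achieves. Sections 4 and 5 prove the lower bounds for the two sign conditions.

## 2. Preliminary

We write $t_+=\max(t,0)$ and let $\mathbf 1$ be the vector of ones. The difference operator $D$ is defined by $(Du)_j=u_{j+1}-u_j$, so that $\|D\|^2\le4$. If $u$ is a group of coordinates of $x$, then $u^k$ is its value at $x_k$.

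### 2.1. *Sign conditions and acceptance rules*

**Definition 2.1.** A sequence satisfying (2) is called an *m-step sequence*. Put $s_k=x_{k+1}-x_k$ and $\sigma_k=\sum_{i\in I_k}\beta_{k,i}$. We consider the following conditions, each imposed for all $k$.

(S1). $\beta_{k,i}\ge0$ for every $i\in I_k$.

(S2). $\sigma_k\ge0$.

(A1). For a fixed $\eta\in(0,1]$,
$$f_k-f_{k+1}\ge\eta\,[f_k-f(x_k+ts_k)],\quad\forall t\in[0,1].$$

(A2). $f_k\le f_0$.

Condition (A1) says that a step keeps a fixed fraction of the best decrease available on its own segment. Clearly (S1) implies (S2), and (A1) with $t=0$ implies (A2). All four conditions are preserved by positive rescaling of $f$ and $x$, so we may normalize $L$.

**Lemma 2.1.** Let $f$ be convex. Then (A1) holds in each of the following cases.

(i) The step comes from exact or limited minimization along a ray. Here $\eta=1$.

(ii) The step satisfies $g_k^Ts_k\le0$ and $f_k-f_{k+1}\ge-\mu_1g_k^Ts_k$ with $\mu_1\in(0,1)$, as in the Armijo, Goldstein and Wolfe rules. Here $\eta=\mu_1$.

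(iii) A trial step minimizes $g_k^Ts+\frac12s^TB_ks$ over the intersection of a subspace with a ball centered at $0$, where $B_k$ is any symmetric matrix. It is accepted only if the actual reduction is at least $\eta_0\in(0,1)$ times the predicted one, and otherwise $s_k=0$. Here $\eta=\eta_0/2$.

*Proof.* In case (i), $x_{k+1}$ minimizes $f$ on the segment. In case (ii), convexity gives $f_k-f(x_k+ts_k)\le-tg_k^Ts_k\le-g_k^Ts_k$.

In case (iii), let $s$ be the trial step. Comparison with $-s$ gives $g_k^Ts\le0$. Comparison with $ts$ as $t\uparrow1$ gives $g_k^Ts+s^TB_ks\le0$. The predicted reduction is thus at least $-\frac12g_k^Ts$, and (ii) applies. A zero step satisfies (A1) trivially. □

Condition (A2) also includes inexact trust region steps that decrease $f$, the nonmonotone search of [5], and the globalized Barzilai–Borwein method [15].

### 2.2. *A bound on long steps*

For an integer $Q\ge1$ and $\delta>0$ define

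$$\Psi(w)=\frac14\sum_{j=1}^Q\Big(w_j-\frac{j\delta}{\sqrt Q}\Big)_+^2. \tag{3}$$

**Lemma 2.2.** Let $w$ be a group of $Q$ coordinates of $x$. Suppose that $f(x)=\tilde f(x)+\Psi(w)$, where $\tilde f$ is convex and $f_0-\inf\tilde f\le\Gamma$. Let $0=z_0\le z_1\le\dots\le z_K$ with $z_{K-1}\le Q\delta$, and assume that

$$w_j^k=\frac{z_k}{\sqrt Q},\quad w_j^{k+1}=\frac{z_{k+1}}{\sqrt Q}\qquad\text{whenever }k<K\text{ and }j\delta\ge z_k. \tag{4}$$

Call $\tau_k=z_{k+1}-z_k$ the *advance* of step $k<K$. Call the step *long* if $\tau_k>2\delta$, and *short* otherwise.

(i) Under (A1), the long steps have total advance at most $16Q\Gamma/(\eta\delta)$.

(ii) Under (A2), there is no long step if $\delta^2\ge4Q\Gamma$.

*Proof.* Let step $k$ be long, and take the least $j\ge1$ with $j\delta\ge z_k$. Then $j\le Q$, and $d=j\delta-z_k$ satisfies $0\le d\le\delta<\tau_k/2$.

Every convex summand of $f$ contributes a nonnegative amount to $\frac12(f_k+f_{k+1})-f(x_k+\frac12s_k)$. Keeping only the $j$-th hinge and using (4), we get

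$$\frac{f_k+f_{k+1}}2-f\big(x_k+\tfrac12s_k\big)\ge\frac1{4Q}\Big[\frac{(\tau_k-d)^2}2-\Big(\frac{\tau_k}2-d\Big)^2\Big]=\frac1{4Q}\Big[\frac{\tau_k^2}4-\frac{d^2}2\Big]\ge\frac{\tau_k^2}{32Q}\ge\frac{\delta\tau_k}{16Q}.$$

Under (A1) the left side is at most $(f_k-f_{k+1})/\eta$. The decreases $f_k-f_{k+1}$ are nonnegative and sum to at most $\Gamma$. This proves (i).

For (ii), a long step gives $\Psi(w^{k+1})>\delta^2/(4Q)\ge\Gamma$, and hence $f_{k+1}>f_0$. □

## 3. A method with a long window

We first check that (S1) and (A1) do not by themselves prevent acceleration. The following scheme is a small variant of the known accelerated methods with low-dimensional searches [14], and its convergence proof is the standard one.

**Algorithm (B).**

Step 0. Set $v_0=x_0$ and $k=0$.

Step 1. Set $a_k=(k+2)/(2L)$ and $v_{k+1}=v_k-a_kg_k$.

Step 2. Let $x_{k+1}$ minimize $f$ over the triangle with vertices $x_k$, $x_k-g_k/L$ and $v_{k+1}$. Increase $k$ by one and return to Step 1.

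**Lemma 3.1.** Algorithm (B), restarted every $m$ iterations, generates an m-step sequence satisfying (S1) and (A1) with $\eta=1$. Moreover,

$$f_m-f(x)\le\frac{2L\|x_0-x\|^2}{m^2},\quad\forall x\in R^n. \tag{5}$$

If $f$ is $L/\kappa$-strongly convex and $m^2\le8\kappa$, each cycle multiplies $f-f^*$ by at most $1-m^2/(16\kappa)$.

*Proof.* Let $C_k$ be the convex cone generated by $g_0,\dots,g_k$, with $C_{-1}=\{0\}$. Suppose that $x_k-v_k\in C_{k-1}$. Since $a_k\ge1/L$, each vertex $x'$ of the triangle satisfies $x_k-x'\in C_k$ and $x'-v_{k+1}\in C_k$. The same then holds for $x_{k+1}$, and (S1) follows by induction. The triangle contains the segment from $x_k$ to $x_{k+1}$, which gives (A1).

Step 2 ensures $\|g_k\|^2\le2L(f_k-f_{k+1})$ and $g_k^T(v_k-x_k)\ge0$. Let $A_k=\sum_{i\le k}a_i=(k+1)(k+4)/(4L)$, so that $La_k^2\le A_k$. Then

$$a_k(f_k-f(x))\le a_kg_k^T(v_k-x)\le\tfrac12\|v_k-x\|^2-\tfrac12\|v_{k+1}-x\|^2+A_k(f_k-f_{k+1}).$$

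Summation gives $A_{m-1}(f_m-f(x))\le\frac12\|x_0-x\|^2$, which implies (5).

In the strongly convex case, take $x=x_0+\theta(x^*-x_0)$ in (5), where $x^*$ is the minimizer and $\theta\in[0,1]$. This gives $f_m-f^*\le(1-\theta+4\kappa\theta^2/m^2)(f_0-f^*)$. Choose $\theta=m^2/(8\kappa)$. □

## 4. Nonnegative coefficients

For $\lambda>0$ we associate with the coefficients in (2) the scalar sequence

$$r_0=1,\qquad r_{k+1}=r_k+\lambda\sum_{i\in I_k}\beta_{k,i}\,r_i. \tag{6}$$

This is what the same coefficients would produce on the concave function $-\lambda r^2/2$. The next lemma shows that a convex quadratic detects rapid growth of $r_k$.

**Lemma 4.1.** Let $0<\lambda\le1/512$ and $\kappa>0$, let $M\ge1/\lambda$ be an integer, and put

$$\varphi(u)=\frac1{16}\|Du\|^2+\frac\lambda2\|u\|^2-bu_1,\qquad u\in R^M,\quad b=\big(\kappa\sqrt\lambda/3\big)^{1/2}.$$

Then $\varphi\ge-\kappa/2$. If $u^k$ is generated by (2) for $\varphi$ from $u^0=0$, and $\varphi(u^K)\le\kappa$ for some $K\le M-1$, then

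$$r_K\le4\exp(4K\sqrt\lambda). \tag{7}$$

*Proof.* Let $A=\frac18D^TD+\lambda I$ and $E=u^TAu$. Then $E\ge\lambda\|u\|^2$ and $E\ge\sqrt{\lambda/2}\,\|u\|\|Du\|$. Some coordinate satisfies $u_j^2\le\|u\|^2/M$. Telescoping $u_1^2-u_j^2$ gives

$$u_1^2\le\frac{\|u\|^2}M+2\|u\|\|Du\|\le\big(1+2\sqrt{2/\lambda}\big)E\le\frac{3E}{\sqrt\lambda}.$$

Hence $\varphi(u)\ge E/2-\sqrt{\kappa E}\ge-\kappa/2$. The same estimate shows that $\varphi(u)\le\kappa$ implies $E\le9\kappa$. In particular,

$$\|u^K\|\le3\sqrt{\kappa/\lambda}. \tag{8}$$

Define $\theta>0$ by $\cosh\theta=1+8\lambda$, so that $\theta\le4\sqrt\lambda\le\sinh\theta$. The vector $\xi$ with entries $\xi_j=\cosh((j-\frac12)\theta)$ satisfies $(A\xi)_j=-\lambda\xi_j$ for $1\le j\le M-1$.

Since $A$ is tridiagonal, $u^k$ is supported on its first $k$ coordinates. Therefore, for $k\le K$,

$$-\xi^T\nabla\varphi(u^k)=b\xi_1+\lambda\xi^Tu^k.$$

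Taking the inner product of (2) with $\xi$ shows that $1+\lambda\xi^Tu^k/(b\xi_1)$ satisfies (6), so it equals $r_k$. Finally, $\xi_1\ge1$ and

$$\sum_{j=1}^K\xi_j^2\le\sum_{j=1}^Ke^{(2j-1)\theta}\le\frac{e^{2K\theta}}{2\sinh\theta}\le\frac{e^{2K\theta}}{8\sqrt\lambda}.$$

By (8) and the Cauchy–Schwarz inequality, $r_K\le1+3\sqrt{3/8}\,e^{K\theta}$. This implies (7). □

**Theorem 4.1.** Let $m$ and $Q\ge72m$ be positive integers, and suppose that

$$\text{(i) } Q\le\sqrt{\eta\kappa}/16\qquad\text{or}\qquad\text{(ii) } Q\le\kappa^{1/3}/4.$$

There is a $1/\kappa$-strongly convex function with $1$-Lipschitz gradient, in dimension $O(\kappa)$, with the following property. Let an m-step sequence from $x_0=0$ satisfy (S1), together with (A1) in case (i) or (A2) in case (ii). Then

$$f_k-f^*\ge\frac{f_0-f^*}{16}\quad\text{and}\quad\|g_k\|^2\ge\frac{f_0-f^*}{8\kappa}\qquad\text{for all }k<\frac1{140}\sqrt{\frac{\kappa Q}m}.$$

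*Proof.* Put

$$\delta=\frac\kappa{2Q},\qquad y=2m\delta=\frac{m\kappa}Q,\qquad\lambda=\frac1y,\qquad M=\lceil\kappa\rceil+1.$$

The hypotheses give $512\le y\le\kappa/72$. For $x=(z,w,u)\in R\times R^Q\times R^M$ define

$$f(x)=\frac{(z-\kappa)^2}{2\kappa}+\sum_{j=1}^Q\frac{(w_j-\kappa/\sqrt Q)^2}{2\kappa}+\Psi(w)+\varphi(u).$$

This function has the stated convexity and smoothness. Also $f_0=\kappa$ and $f-\Psi\ge-\kappa/2$. Thus $f_0-f^*\le2\kappa$, and we may take $\Gamma=2\kappa$.

Let $z_k$ be the first coordinate of $x_k$. If $z_k\le\kappa/2$, then $f_k-f^*\ge\kappa/8$ and $\|g_k\|\ge1/2$, so both asserted inequalities hold. It remains to bound from below the first index $K$ with $z_K>\kappa/2$. We may assume that it exists and that $K\le\kappa$.

By (S1) and induction, for $k<K$,

$$0\le\tau_k=z_{k+1}-z_k=\sum_{i\in I_k}\beta_{k,i}(1-z_i/\kappa)\le\sigma_k.$$

At a point with $w_j=z/\sqrt Q$ and $z\le j\delta$, the partial derivative in $w_j$ is $1/\sqrt Q$ times that in $z$. Hence (4) follows by induction.

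We now apply Lemma 2.2. In case (i) the long steps have total advance at most $64Q^2/\eta\le\kappa/4$. In case (ii) there are none. In both cases the short steps have total advance at least $\kappa/4$.

Divide the steps $0,\dots,K-1$ into consecutive blocks, closing a block as soon as its short steps have total advance at least $2y$. A short step advances by at most $y/m$, so this total is less than $3y$. There are therefore at least $\kappa/(12y)-1$ complete blocks.

By (S1), the sequence $r_k$ is positive and nondecreasing. Consider a complete block consisting of the steps $k',\dots,k''-1$. The short steps among its first $m-1$ steps advance by less than $y$ in total. Hence the remaining steps of the block satisfy $\sum\sigma_k\ge y$. These steps use only indices $i\ge k'$, and (6) gives

$$r_{k''}\ge(1+\lambda y)\,r_{k'}=2r_{k'}.$$

It follows that $r_K\ge2^{\kappa/(12y)-1}$.

On the other hand, all terms of $f$ other than $\varphi$ are nonnegative, so $\varphi(u^K)\le f_K\le\kappa$. Lemma 4.1 and $\kappa\ge72y$ now yield

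$$\exp(4K/\sqrt y)\ge2^{\kappa/(12y)-3}\ge2^{\kappa/(24y)}.$$

Therefore $K\ge\dfrac{\ln2}{96}\dfrac\kappa{\sqrt y}\ge\dfrac1{140}\sqrt{\kappa Q/m}$. □

With the largest admissible $Q$, the number of iterations is at least of order $\eta^{1/4}\kappa^{3/4}m^{-1/2}$ in case (i), and $\kappa^{2/3}m^{-1/2}$ in case (ii).

**Theorem 4.2.** Let $m$ and $N$ be positive integers. Put $\Phi=N^{4/3}m^{2/3}$ for condition (A1) with $m\le N$, and $\Phi=N^{3/2}m^{3/4}$ for condition (A2) with $m\le N^{2/3}$. In each case there are a convex $f$ with $L$-Lipschitz gradient and a nonoptimal $x_0$ such that every m-step sequence satisfying (S1) and that condition has

$$f_k-f^*\ge\frac{cLR^2}\Phi,\qquad\|g_k\|^2\ge\frac{cL(f_0-f^*)}\Phi,\qquad0\le k\le N. \tag{9}$$

The constant $c>0$ depends only on $\eta$ for (A1), and is absolute for (A2).

*Proof.* Take $\kappa=C\Phi$ and the largest $Q$ allowed by the corresponding case of Theorem 4.1. For large $C$ we have, respectively,

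$$\frac Qm\ge\frac{\sqrt{\eta C}}{32}\Big(\frac Nm\Big)^{2/3}\qquad\text{or}\qquad\frac Qm\ge\frac{C^{1/3}}8\,\frac{N^{1/2}}{m^{3/4}}.$$

A sufficiently large constant $C$ thus ensures $Q\ge72m$ and $\sqrt{\kappa Q/m}>140N$. Strong convexity gives $f_0-f^*\ge R^2/(2\kappa)$, and (9) follows from Theorem 4.1. □

## 5. Coefficients of both signs

Under (S2) the preceding proof fails. Differences of gradients can cancel the growth in (6), and they give products of the Hessian with earlier steps. We replace $\varphi$ by a function whose partial derivatives have a constant sum on the relevant part of the trajectory. Taking differences cannot alter that sum.

Let $q$ and $t$ be positive integers, let $y\ge15q^{2/3}t^2$, and put

$$H=8qy,\qquad\epsilon=\frac1{\sqrt{qt}},\qquad a=\frac{\epsilon y}{2t},\qquad P=\{p\in R^t:\ p\ge0,\ \mathbf 1^Tp\le a\}.$$

For $l=1,\dots,q$ let $c_l=4(l-1)y$, and let $b^l\in R^t$ have entries $b^l_j=\epsilon c_l+aj$. Define on $R^t$

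$$F_l(u)=-\epsilon\mathbf 1^Tu+\max_{p\in P}\Big\{p^T(u-b^l)-\frac12\|p\|^2\Big\}+\frac18\|Du\|^2. \tag{10}$$

The maximizer $p(u)$ is the projection of $u-b^l$ onto $P$. It has the form

$$p_j(u)=(u_j-b^l_j-\nu)_+, \tag{11}$$

where $\nu\ge0$, and $\mathbf 1^Tp(u)=a$ if $\nu>0$. Thus $F_l$ is convex, and its gradient $-\epsilon\mathbf 1+p(u)+\frac14D^TDu$ is $2$-Lipschitz.

**Lemma 5.1.** For all $u$ we have $F_l(u)\ge\frac18\|Du\|^2-H/(2q)$. Moreover, $F_l$ has a minimizer with $\|u\|^2\le4H^2/q$.

*Proof.* We have $0<b^l_j\le\epsilon(H/2-1)$. Since $y\ge4t^2$, both $\epsilon\mathbf 1$ and $2\epsilon\mathbf 1$ belong to $P$. Taking $p=\epsilon\mathbf 1$ in (10) proves the inequality.

Now suppose that $F_l(u)\le F_l(0)=0$. Taking $p=0$ and $p=2\epsilon\mathbf 1$ shows that the mean of the entries of $u$ lies in $[0,\epsilon H]$. Also $\|Du\|^2\le4H/q$, so two entries differ by at most

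$$\sqrt{4tH/q}=2t\epsilon\sqrt H\le\epsilon H.$$

Hence $|u_j|\le2\epsilon H$ for all $j$. The level set is compact, and its points satisfy the stated norm bound. □

For the coefficients in (2), write $S_k=\sum_{i<k}\sigma_i$. Under (S2) this sequence is nondecreasing.

**Lemma 5.2.** Let $u^k$ be generated by (2) for $F_l$ from $u^0=0$, and assume (S2). Let $k_0$ be the first index with $S_{k_0}>c_l$. For $k_0\le k<k_0+t$ we have

(i) $u^k_j=\epsilon S_k$ for all $j>k-k_0$;

(ii) $\mathbf 1^Tp(u^k)=a$ if $S_k\ge c_l+y$.

*Proof.* For $k<k_0$, induction gives $u^k=\epsilon S_k\mathbf 1$ and $\nabla F_l(u^k)=-\epsilon\mathbf 1$. Thus (i) holds at $k_0$.

Suppose that the entries $u_j$ with $j>h$ are equal. Then $(D^TDu)_j=0$ for $j\ge h+2$. Also $p_j(u)=0$ for those $j$, since otherwise (11) would give $p_{h+1}(u)\ge p_j(u)+a>a$. The gradient entries with $j\ge h+2$ therefore equal $-\epsilon$. Applying this at each iterate and using (2) proves (i) by induction.

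In case (ii), part (i) gives $u^k_t-b^l_t\ge\epsilon y-at=at\ge a$. If $\nu=0$ in (11), this forces $p_t(u^k)\ge a$. So $\mathbf 1^Tp(u^k)=a$ whether or not $\nu$ vanishes. □

**Theorem 5.1.** Let $m$ and $N$ be positive integers. Put $\Phi=N^{12/7}m^{2/7}$ for condition (A1) with $m\le N$, and $\Phi=N^{9/5}m^{3/10}$ for condition (A2) with $m\le N^{2/3}$. In each case there are a convex $f$ with $L$-Lipschitz gradient, in dimension $O(N)$, and a nonoptimal $x_0$ such that (9) holds for every m-step sequence satisfying (S2) and that condition. The constant $c>0$ depends only on $\eta$ for (A1), and is absolute for (A2).

*Proof.* Choose

$$q=\big\lceil(N/m)^{6/7}\big\rceil,\quad y=24576\,qm^2/\eta\qquad\text{for (A1)},$$

$$q=\big\lceil(N^2/m^3)^{3/10}\big\rceil,\quad y=3072\,q^2m^3\qquad\text{for (A2)}.$$

In both cases $q\le N$. Set $t=\lfloor2N/q\rfloor+1\le3N/q$. Then

$$15q^{2/3}t^2\le135N^2q^{-4/3}\le y,$$

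so the construction above applies. Moreover, $H=8qy\le C\Phi$, where $C$ depends at most on $\eta$. Let $Q=8qm$ and $\delta=y/(2m)$, so that $Q\delta=H/2$.

Let $\chi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-\frac12$ for $s\ge1$. For $x=(z,w,u_{(1)},\dots,u_{(q)})$ define

$$f(x)=\chi(H-z)+\frac1Q\sum_{j=1}^Q\chi\big(H-\sqrt Q\,w_j\big)+\Psi(w)+\sum_{l=1}^qF_l(u_{(l)}),\qquad x_0=0.$$

This function is convex, with $L=2$. By Lemma 5.1 it has a minimizer with $z=H$, $0\le w_j\le H/\sqrt Q$ and $\|u_{(l)}\|^2\le4H^2/q$. Hence $R^2\le6H^2$.

We also have $f_0\le2H$ and $f-\Psi\ge-H$. Thus $f_0-f^*\le3H$, and we may take $\Gamma=3H$. Lemma 5.1 and $f_k\le f_0$ give

$$\|Du_{(l)}^k\|^2\le24H\quad\text{for all }k,l. \tag{12}$$

As long as $S_k\le H/2$, the first coordinate of $x_k$ equals $S_k$. Consequently $f_k-f^*\ge H/4$ and $\|g_k\|\ge1$. These bounds imply (9), so it suffices to prove $S_N\le H/2$.

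Suppose instead that $K\le N$ is the first index with $S_K>H/2$. As in section 4, (4) holds, now with $z_k=S_k$. Under (A1), Lemma 2.2 bounds the total advance of the long steps by

$$\frac{16Q\Gamma}{\eta\delta}=\frac{6144\,q^2m^2}\eta=\frac{qy}4.$$

Under (A2) we have $\delta^2=4Q\Gamma$, so there are no long steps.

We say that step $k$ *covers* $[S_k,S_{k+1}]$. Consider the $q$ intervals $[c_l,c_l+4y]$, which fill $[0,H/2]$. For each of them let $k_0$, $k_1$ and $k_2$ be the first indices at which $S_k$ exceeds $c_l$, $c_l+y$ and $c_l+4y$, respectively.

In at most $q/4$ of these intervals, long steps cover a length greater than $y$. The differences $k_2-k_0$ sum to at most $N$, so fewer than $q/2$ intervals have $k_2-k_0\ge t$. Fix an interval with neither property, and write $u^k=u^k_{(l)}$.

The steps $k_1-1,\dots,k_2-1$ cover $[c_l+y,c_l+4y]$, which has length $3y$. The first $m$ of them cover at most $y$ of it by short steps and at most $y$ by long steps. Therefore $k_3=k_1+m-1$ satisfies

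$$k_3<k_2,\qquad S_{k_2}-S_{k_3}\ge y. \tag{13}$$

Put $e^k=\epsilon S_k\mathbf 1-u^k$. For $k_3\le k<k_2$, the whole window $I_k$ lies in $[k_1,k_2)$. By Lemma 5.2(ii) and $D\mathbf 1=0$,

$$\mathbf 1^Te^{k+1}-\mathbf 1^Te^k=\sum_{i\in I_k}\beta_{k,i}\,\mathbf 1^Tp(u^i)=a\sigma_k.$$

This identity does not depend on the signs of the individual coefficients. Together with (13), it gives

$$\mathbf 1^Te^{k_2}-\mathbf 1^Te^{k_3}\ge ay. \tag{14}$$

For $k\in\{k_3,k_2\}$, Lemma 5.2(i) gives $e^k_t=0$. Summation by parts and (12) yield

$$|\mathbf 1^Te^k|=\Big|\sum_{j=1}^{t-1}j\,(e^k_j-e^k_{j+1})\Big|\le t^{3/2}\|Du^k\|\le t^{3/2}\sqrt{24H}.$$

Comparison with (14) gives $a^2y^2\le96t^3H$. Since $a^2=y^2/(4qt^3)$ and $H=8qy$, this means $y^3\le3072\,q^2t^6$. It contradicts $y\ge15q^{2/3}t^2$. □

**Corollary 5.1.** Fix $\eta\in(0,1]$, and consider worst-case guarantees that are independent of the dimension.

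(i) Under (A1) and either (S1) or (S2), the error $O(LR^2/N^2)$ is attainable with a window $m(N)\le N$ if and only if $\liminf_{N\to\infty}m(N)/N>0$.

(ii) Under (A1) and (S1), relative accuracy $\varepsilon\le1/2$ on strongly convex functions is attainable in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations with a window $m(\kappa)$ if and only if $\liminf_{\kappa\to\infty}m(\kappa)/\sqrt\kappa>0$.

*Proof.* Sufficiency follows from Lemma 3.1. For (i) we use $f_N\le f_m$, and for (ii) we use cycles of length $\min(m,\lfloor\sqrt\kappa\rfloor)$.

For necessity, Theorem 5.1 bounds the error below by $cLR^2N^{-2}(N/m)^{2/7}$. If $m/\sqrt\kappa$ is small, Theorem 4.1(i) bounds the number of iterations for $\varepsilon=1/32$ below by $c\sqrt\kappa\,(\sqrt\kappa/m)^{1/2}$. □

## 6. Conclusion

With a standard line search and coefficients of nonnegative sum, no rule turns a short window of gradients into an optimal method. The limitation applies to the implementable algorithm of [16] and to every replacement of its subproblem that keeps the sign condition.

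Algorithm (B) satisfies the same sign and acceptance conditions and, when it is not restarted, is optimal with one running sum of gradients. The form in which the past is stored therefore matters. This supports the suggestion at the end of [16] to build search directions from earlier directions or displacements.

The results fix the order of the window needed for optimality, but they do not determine the best exponent for a fixed window. For example, under (S1) and (A1) with $m\le c\sqrt\kappa$, the number of iterations needed to reduce the gap by a factor of $32$ lies between the orders $\kappa^{3/4}m^{-1/2}$ and $\kappa/m$.

Two cases remain open here. We prove no bound for steps whose coefficients have a negative sum, which an unrestricted subspace trust region method may produce. We also have no strongly convex version of Theorem 5.1.

## References

[1] J.M. Altschuler and P.A. Parrilo, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530 (2023).

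[2] E.E. Cragg and A.V. Levy, Study on a supermemory gradient method for the minimization of functions, J. Optim. Theory Appl. 4 (1969) 191–205.

[3] Y. Drori, The exact information-based complexity of smooth convex minimization, J. Complexity 39 (2017) 1–16.

[4] B. Grimmer, K. Shu and A.L. Wang, Accelerated gradient descent via long steps, arXiv:2309.09961 (2023).

[5] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[6] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1–14.

[7] Y. Jeong and Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100 (2026).

[8] M. Jung, H. Cho and C. Yun, Stronger lower bounds for (non-)anytime acceleration of gradient descent, arXiv:2609.04032 (2026).

[9] I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727 (2026).

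[10] J. Ma and Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418 (2026).

[11] A. Miele and J.W. Cantrell, Study on a memory gradient method for the minimization of functions, J. Optim. Theory Appl. 3 (1969) 459–470.

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

[14] Y. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, Primal–dual accelerated gradient methods with small-dimensional relaxation oracle, Optim. Methods Softw. 36 (2021) 773–810.

[15] M. Raydan, The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem, SIAM J. Optim. 7 (1997) 26–33.

[16] Z.J. Shi and J. Shen, On memory gradient method with trust region for unconstrained optimization, Numer. Algorithms 41 (2006) 173–196.

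[17] C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He, Lower bounds for anytime acceleration of gradient descent, arXiv:2607.02053 (2026).

[18] Y. Ye and K. Liu, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152 (2026).

[19] D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32 (1953) 243–255.

[20] Stepsize-based acceleration of gradient descent with unknown smoothness constants, arXiv:2612.49304.
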